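\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hF}{{}_1F_1}
\newcommand{\mb}{\mathbf}
\newcommand{\uA}{\mb A}\newcommand{\uB}{\mb B}\newcommand{\uC}{\mb C}
\newcommand{\uF}{\mb F}\newcommand{\uG}{\mb G}\newcommand{\uH}{\mb H}
\newcommand{\uI}{\mb I}\newcommand{\uK}{\mb K}\newcommand{\uM}{\mb M}
\newcommand{\uN}{\mb N}\newcommand{\uP}{\mb P}\newcommand{\uQ}{\mb Q}
\newcommand{\uR}{\mb R}\newcommand{\uS}{\mb S}\newcommand{\uT}{\mb T}
\newcommand{\uU}{\mb U}\newcommand{\uV}{\mb V}\newcommand{\uW}{\mb W}
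\newcommand{\uX}{\mb X}\newcommand{\uY}{\mb Y}\newcommand{\uZ}{\mb Z}
\newcommand{\ub}{\mb b}\newcommand{\um}{\mb m}\newcommand{\ut}{\mb t}
\newcommand{\uu}{\mb u}\newcommand{\uy}{\mb y}
\newcommand{\uSigma}{\boldsymbol\Sigma}\newcommand{\uOmega}{\boldsymbol\Omega}
\newcommand{\uTheta}{\boldsymbol\Theta}\newcommand{\uXi}{\boldsymbol\Xi}
\newcommand{\uxi}{\boldsymbol\xi}\newcommand{\ueps}{\boldsymbol\epsilon}

\begin{document}

\begin{frontmatter}

\title{Contour Integral Representations for the Distribution of the Matrix
Schur Complement and the Regression Coefficients in a Noncentral Wishart Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We express the joint density of the matrix Schur complement and the regression
coefficients in a nonsingular real Wishart matrix, with noncentrality of any
rank, as an integral of elementary functions whose dimension depends only on
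the size of the complement. For a scalar complement this is a single integral.
As a result, the exact density of the two-stage least squares estimator under
Gaussian errors, known since 1980 as a multiple series of matrix-argument
polynomials, is a single elementary integral for any number of endogenous
regressors. In an overidentified equation it is also a series of nonnegative
terms with an explicit relative error bound, and the distribution function of
each coefficient is at most a triple integral. For a nonsingular complex
Wishart matrix, the moment-generating function of the matrix Schur complement
is a finite sum of residues.
\end{abstract}

\begin{keyword}
Chi-square mixture; instrumental variables; Rician fading; Stiefel manifold.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

\subsection{Motivating the joint study of the Schur complement and the
regression coefficients}

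Eliminating a block $\uW_{22}$ from a Wishart matrix $\uW$ produces the
regression coefficients $\uB=\uW_{22}^{-1}\uW_{21}$ and the Schur complement
$\uS=\uW_{11}-\uW_{12}\uB$. In the central case these are independent, with a
matrix $t$ and a Wishart distribution \cite[Theorem~3.2.10]{muirhead}. In the
noncentral case they are in general dependent, and each has been studied in a
separate literature.

The Schur complement determines the signal-to-noise ratios of zero-forcing
detection in multiple-input/multiple-output (MIMO) communications. Siriteanu,
Kuriki, Richards, and Takemura \cite{skrt} showed that a scalar Schur
complement is a mixture of central $\chi^2$ variables, and they found the
weights for a rank-1 noncentrality matrix. One of their aims was to avoid the
numerical instability of alternating series. The matrix Schur complement of a
complex Wishart matrix was studied in \cite{stkrs}. Its moment-generating
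function was evaluated there when one of the two blocks of the standardized
mean vanishes, and the general case \cite[Eq.~(33)]{stkrs} was described as
intractable.

The regression coefficients are the two-stage least squares (2SLS) estimator of
econometrics. Richardson \cite{richardson} and Sawa \cite{sawa} obtained its
exact density for one endogenous regressor, and Sargan \cite{sargan} treated
exactly identified equations. Phillips \cite{phillips80} solved the general
case, and Hillier \cite{hillier85} gave further joint and marginal densities.
These general solutions are multiple series in zonal and invariant polynomials,
whose matrix arguments grow with the number of regressors, and they are hard to
evaluate \cite{phillips83}. Fast recursions exist for the top-order polynomials
\cite{hkw}, but the general series involve the others as well. More recent work
has obtained expectations involving $\uW^{-1}$ \cite{hk}. We know of no earlier
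representation of the general 2SLS density with a bounded number of scalar
summations and integrations.

\subsection{Contributions and Organization of the Paper}

Let $\uW$ be $p\times p$ with $n$ degrees of freedom, let $\uS$ be $r\times r$,
and put $q=p-r\ge1$ and $\nu=n-q$. The covariance matrix is any positive
definite matrix, and the noncentrality matrix has any rank. Unless stated
otherwise, $\uW$ is real and $n\ge p$. We prove the following.

\begin{enumerate}
\item The joint density of $(\uB,\uS)$ is an $r(r+1)/2$-dimensional integral of
elementary functions (Proposition~\ref{prop:joint}).

\item For $r=1$, the density of $\uB$, which is the 2SLS density, is a single
elementary integral. Given $\uB$, the Schur complement is a $\chi^2$ mixture,
and the same integral generates the weights (Proposition~\ref{prop:single}).
The density is also a series of nonnegative terms with a relative error bound
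that is uniform in $\uB$ (Proposition~\ref{prop:series}). A single integral
holds in the exactly identified case $n=q$ too
(Proposition~\ref{prop:exact}).

\item Let $d$ be $r$ rounded up to an even number. If $\nu\ge d$, the
moment-generating function of $\uS$ is a $d$-fold contour integral. Its
integrand is elementary for even $\nu$, is given by a Legendre function for
$d=2$, and is otherwise a $d^2$-dimensional Gaussian integral
(Propositions~\ref{prop:mgf} and~\ref{prop:two}). The case $r=2$ gives the
distribution function of any one coefficient of an overidentified 2SLS
estimator as a triple integral.

\item For complex $\uW$ and every $r$, the moment-generating function of $\uS$
is a finite sum of residues (Proposition~\ref{prop:complex}). This evaluates
\cite[Eq.~(33)]{stkrs}.
\end{enumerate}

For fixed $r$ the integrands have a number of terms polynomial in $n$, but this
number grows quickly with $r$. Item~3 leaves out the case of odd $r$ with
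$n=p$. We check the formulas against known special cases and report no
numerical experiments.

The argument in \cite{skrt} conditions on the eliminated columns and must then
average over a random projection. We condition instead on the orthonormal frame
of the residuals. The eliminated columns then contribute only an integer moment
of a Wishart determinant, which is a polynomial. A related splitting of a
Gaussian matrix is used for singular values in \cite{tjkz}, and laws of
Gaussian frames are treated in \cite{chikuse}. We remove the frame by Laplace
inversion, a device that goes back to Herz \cite{herz} and is standard for
Fisher--Bingham normalizing constants \cite{kw}, \cite{kpw}. Comparable
reductions of dimension for eigenvalue densities have been obtained by
supersymmetry \cite{rkgz}.

Section~\ref{sec:frame} derives the distribution of the residual frame, and
Section~\ref{sec:contour} turns frame averages into contour integrals.
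Section~\ref{sec:scalar} treats the regression coefficients for $r=1$, and
Section~\ref{sec:matrix} treats the matrix Schur complement.

\subsection{Notation}

\begin{itemize}
\item Vectors and matrices are in boldface. A prime denotes the transpose, also
for complex matrices, and a star the conjugate transpose. We write
$\etr=\exp\tr$, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the
Euclidean or Frobenius norm. A standard Gaussian matrix has independent
$\mathcal N(0,1)$ entries.
\item $V_{n,d}=\{\uY\in\R^{n\times d}:\uY'\uY=\uI\}$ is the set of $d$-frames.
For $\uY\in V_{n,d}$, the matrix $\uY_\perp$ is a measurable choice making
$(\uY,\uY_\perp)$ orthogonal. The rows of $\uY$ indexed by a set $I$ form
$\uY_I$.
\item $\mathcal W_r(\nu,\uI)$ is the central Wishart distribution and $w_\nu$
its p.d.f.; $g_m$ is the p.d.f.\ of $\chi^2_m$.
\item $e_j$ is the $j$th elementary symmetric function, $(x)_k$ the rising
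factorial, $\Gamma_d$ the multivariate gamma function, $\hF$ the confluent
hypergeometric function of scalar or matrix argument \cite[Ch.~7]{muirhead},
and $\mathsf P_\alpha$ the Legendre function of the first kind.
\item We abbreviate probability density function, probability generating
function, and moment-generating function to p.d.f., p.g.f., and m.g.f.
\end{itemize}

\section{Distribution of the residual frame in a noncentral Wishart matrix}
\label{sec:frame}

\subsection{The matrix Schur complement and the regression coefficients}
\label{sec:setup}

Let $\uX\in\R^{n\times p}$ have mean $\uM$ and independent Gaussian rows with
common covariance $\uSigma\succ0$. Then $\uW=\uX'\uX$ is Wishart with
noncentrality $\uOmega=\uSigma^{-1}\uM'\uM$. Split $\uX=(\uX_1,\uX_2)$ and
$\uM=(\uM_1,\uM_2)$ into $r$ and $q$ columns, so that
\[
\uB=(\uX_2'\uX_2)^{-1}\uX_2'\uX_1,\qquad \uS=\uX_1'\uQ_2\uX_1,\qquad
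\uQ_2=\uI-\uX_2(\uX_2'\uX_2)^{-1}\uX_2'.
\]
Let $\uSigma_{11\cdot2}=\uSigma_{11}-\uSigma_{12}\uSigma_{22}^{-1}\uSigma_{21}$.
Replace $\uX_1$ by
$(\uX_1-\uX_2\uSigma_{22}^{-1}\uSigma_{21})\uSigma_{11\cdot2}^{-1/2}$ and
$\uX_2$ by $\uX_2\uSigma_{22}^{-1/2}$, and transform $\uM$ likewise. The row
covariance becomes $\uI$, and
\begin{equation}
\label{eq:standard}
\uB\mapsto\uSigma_{22}^{1/2}(\uB-\uSigma_{22}^{-1}\uSigma_{21})
\uSigma_{11\cdot2}^{-1/2},\qquad
\uS\mapsto\uSigma_{11\cdot2}^{-1/2}\,\uS\,\uSigma_{11\cdot2}^{-1/2}.
\end{equation}
We therefore assume from now on that $\uSigma=\uI$, with $\uM$ arbitrary.

\begin{remark}
\label{rem:iv}
Consider a linear equation with $q$ endogenous regressors and $n$ excluded
instruments. Assume that the exogenous variables are nonrandom and of full
column rank, and that the reduced-form errors are independent Gaussian vectors
with a common nonsingular covariance. Partial out the included exogenous
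variables, and let the columns of $\uX$ be the coordinates of the outcome and
of the $q$ regressors in an orthonormal basis of the instrument space. The 2SLS
estimator is then $\uB$ with $r=1$, and $\nu$ is the degree of
overidentification. Since $\uM$ is unrestricted, invalid and irrelevant
instruments are covered.
\end{remark}

\subsection{Determinant moments as polynomials on frames}

Let $1\le d\le\nu$ and $m\ge1$ be integers. For $\uN\in\R^{(n-d)\times q}$ and
a standard Gaussian $\uZ$ of the same size, put
\begin{equation}
\label{eq:ell}
\ell_m(\uN)=\frac{\E\det\big((\uN+\uZ)'(\uN+\uZ)\big)^m}{\E\det(\uZ'\uZ)^m}
=\hF\Big(-m;\frac{n-d}2;-\frac12\uN'\uN\Big).
\end{equation}
The second equality is \cite[Theorem~10.3.7]{muirhead} and holds for all real
$m>0$.

By orthogonal invariance we may take $\uN$ diagonal, and the determinant is
quadratic in each entry of $\uN$. Hence $\ell_m$ is a symmetric polynomial in
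the eigenvalues of $\uN'\uN$, of degree at most $m$ in each. It is therefore a
polynomial of total degree at most $m$ in their elementary symmetric functions.
Using $e_0=1$, we write $\ell_m=\mathcal F_m(e_0,\dots,e_q)$ with
$\mathcal F_m$ homogeneous of degree $m$. For $m=1$, the Cauchy--Binet formula
gives
\[
\mathcal F_1=\sum_{j=0}^q\frac{(n-d-j)!}{(n-d)!}\,e_j .
\]

Now let $\uA\succeq0$ be $n\times n$ of rank at most $q$, and use orthonormal
coordinates of $\R^n$ in which $\uA=\diag(a_1,\dots,a_n)$. For any $n\times d$
matrix $\uY$ define
\[
L_m(\uY;\uA)=\mathcal F_m\big(E_0(\uY),\dots,E_q(\uY)\big),\qquad
E_j(\uY)=\sum_{|I|=d}\det(\uY_I)^2\,e_j(a_i:i\notin I).
\]
In particular,
\begin{equation}
\label{eq:c}
L_1(\uY;\uA)=\sum_{|I|=d}c_I\det(\uY_I)^2,\qquad
c_I=\sum_{j=0}^{n-d}\frac{(n-d-j)!}{(n-d)!}\,e_j(a_i:i\notin I).
\end{equation}
The polynomial $L=L_m(\cdot\,;\uA)$ has two properties that we need:
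\begin{align}
L(\uY\uF)&=\det(\uF)^{2m}L(\uY)&&\text{for every $d\times d$ matrix }\uF,
\label{eq:cov}\\
L(\uY)&=\ell_m(\uN)>0&&\text{if }\uY\in V_{n,d}\text{ and }
\uN\uN'=\uY_\perp'\uA\uY_\perp .
\label{eq:Lell}
\end{align}
The first is immediate. For the second, complementary minors of an orthogonal
matrix agree up to sign, so Cauchy--Binet gives
\[
\det\big(\uY_\perp'(x\uI+\uA)\uY_\perp\big)
=\sum_{|I|=d}\det(\uY_I)^2\prod_{i\notin I}(x+a_i).
\]
Thus $E_j(\uY)$ is $e_j$ of the eigenvalues of $\uY_\perp'\uA\uY_\perp$.

\subsection{Conditioning on the residual frame}

For $\uB\in\R^{q\times r}$ define
\begin{align*}
f_0(\uB)&=\frac{\Gamma_q((n+r)/2)}{\pi^{qr/2}\,\Gamma_q(n/2)}
\det(\uI+\uB\uB')^{-(n+r)/2},\\
\uA_\uB&=(\uM_1\uB'+\uM_2)(\uI+\uB\uB')^{-1}(\uM_1\uB'+\uM_2)',\\
\eta_\uB&=\tr(\uM\uM'-\uA_\uB).
\end{align*}

\begin{proposition}
\label{prop:frame}
\textup{(a)} Let $d$ be even with $2\le d\le\nu$, and let $\uA=\uM_2\uM_2'$.
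Given $\uX_2$, let $\uY$ be a uniform $d$-frame in the range of $\uQ_2$. With
respect to the uniform distribution on $V_{n,d}$, the frame $\uY$ has density
\begin{equation}
\label{eq:framedensity}
\etr\big(-\tfrac12\uY'\uA\uY\big)\,L_{d/2}(\uY;\uA).
\end{equation}
\textup{(b)} If $\nu\ge r$, the joint p.d.f.\ of $(\uB,\uS)$ is
\begin{equation}
\label{eq:jointframe}
f_0(\uB)\,w_\nu(\uS)\,e^{-\eta_\uB/2}\,
\E\Big[\etr\big(\uM_1'\uY\uS^{1/2}-\tfrac12\uY'\uA_\uB\uY\big)
L_r(\uY;\uA_\uB)\Big],
\end{equation}
where $\uY$ is uniform on $V_{n,r}$.
\end{proposition}

\begin{proof}
The likelihood ratio of a statistic, relative to $\uM=\mb0$, is the conditional
expectation of $\etr(\uM'\uX-\uM'\uM/2)$ given that statistic, computed under
$\uM=\mb0$. All distributions in this proof are taken under $\uM=\mb0$.

Let $\gamma_m$ be the standard Gaussian law on $\R^{(n-d)\times q}$, reweighted
by $\det(\uXi'\uXi)^m$ and normalized. Completing the square gives
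\begin{equation}
\label{eq:tilt}
\int\etr(\uN'\uXi)\dd\gamma_m(\uXi)=e^{|\uN|^2/2}\,\ell_m(\uN).
\end{equation}

First, let $\uY$ be as in (a), with $d\le\nu$ of either parity. Write
$\uX_2=\uH\uW_{22}^{1/2}$. Then $(\uY,\uH)$ is uniform on $V_{n,d+q}$ and
independent of $\uW_{22}\sim\mathcal W_q(n,\uI)$. So $\uY$ is uniform. Given
$\uY$, the matrix $\uXi_0=\uY_\perp'\uX_2$ has a uniform polar factor,
independent of its Gram matrix $\uW_{22}$. A standard Gaussian $(n-d)\times q$
matrix has the same description with $\mathcal W_q(n-d,\uI)$ in place of
$\mathcal W_q(n,\uI)$. The ratio of these Wishart densities is proportional to
$\det(\uW_{22})^{d/2}$, and therefore
\begin{equation}
\label{eq:xi0}
\uXi_0\mid\uY\sim\gamma_{d/2},\qquad \uX_2=\uY_\perp\uXi_0 .
\end{equation}
Part (a) follows from \eqref{eq:tilt} and \eqref{eq:Lell} with
$\uN=\uY_\perp'\uM_2$, because $|\uM_2|^2-|\uN|^2=\tr\uY'\uA\uY$.

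Second, let $d=r$ and define $\uY$ by $\uQ_2\uX_1=\uY\uS^{1/2}$. Given $\uX_2$,
the matrices $\uB$, $\uS$, and $\uY$ are independent. Here
$\uS\sim\mathcal W_r(\nu,\uI)$, the frame $\uY$ is uniform in the range of
$\uQ_2$, and $\uB$ has p.d.f.
\[
(2\pi)^{-qr/2}\det(\uW_{22})^{r/2}\etr\big(-\tfrac12\uW_{22}\uB\uB'\big).
\]
Since $\uY$ is independent of $\uW_{22}$, the three matrices are also
independent unconditionally, and averaging over $\uW_{22}$ shows that $\uB$ has
p.d.f.\ $f_0$. By \eqref{eq:xi0} and Bayes' rule, the density of $\uXi_0$ given
$(\uB,\uS,\uY)$ is proportional to
\[
\det(\uXi_0'\uXi_0)^{r/2+r/2}\etr\big(-\tfrac12\uXi_0(\uI+\uB\uB')\uXi_0'\big).
\]
The two exponents $r/2$ add up to an integer, and
$\uXi=\uXi_0(\uI+\uB\uB')^{1/2}$ has conditional law $\gamma_r$.

Finally, with $\uU=(\uB,\uI)'(\uI+\uB\uB')^{-1/2}$ we have
\[
\uX=(\uY\uS^{1/2},\mb0)+\uX_2(\uB,\uI)=(\uY\uS^{1/2},\mb0)+\uY_\perp\uXi\uU'.
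\]
Apply \eqref{eq:tilt} with $\uN=\uY_\perp'\uM\uU$. Since
$\uM\uU\uU'\uM'=\uA_\uB$, we get $\uN\uN'=\uY_\perp'\uA_\uB\uY_\perp$ and
$|\uM|^2-|\uN|^2=\eta_\uB+\tr\uY'\uA_\uB\uY$. The likelihood ratio of
$(\uB,\uS,\uY)$ is thus $e^{-\eta_\uB/2}$ times the expression in brackets in
\eqref{eq:jointframe}. Averaging over $\uY$ proves (b).
\end{proof}

\section{Relationship between frame averages and contour integrals}
\label{sec:contour}

\subsection{An inversion formula}

The dimension of $V_{n,d}$ still grows with $n$. To remove this dependence, for
$\uA\succeq0$ with eigenvalues $a_i$ and for $\operatorname{Re}z>0$ put
\[
\uG(z)=(2z\uI+\uA)^{-1},\qquad \psi(z)=e^z\prod_{i=1}^n(z+a_i/2)^{-1/2},
\]
with principal square roots. Given $z_0>0$, write $z_j=z_0+\ii\tau_j$ and
$\uG_j=\uG(z_j)$ for $1\le j\le d$, and define
\[
\mathcal I_d[\mathcal R]=\frac{\Gamma_d(n/2)}{2^d\pi^{d/2}d!\,\Gamma_d(d/2)}
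\int_{\R^d}\mathcal R(z_1,\dots,z_d)\prod_{j<l}|\tau_j-\tau_l|
\prod_{j=1}^d\psi(z_j)\dd\tau_j .
\]
The constant is $\Gamma(n/2)/(2\pi)$ for $d=1$ and $(n-2)!/(2^{n+1}\pi)$ for
$d=2$.

\begin{proposition}
\label{prop:contour}
Let $\uA\succeq0$, $\uK\in\mathbb C^{n\times d}$, and $z_0>\|\uK\|^2/2$. Let
$L$ be any polynomial satisfying \eqref{eq:cov}, where $n\ge d$ and $n/2+m>d$.
Let $\uT$ be a real random $d\times d$ matrix with rows $\ut_j'$, whose law is
invariant under left multiplication by orthogonal matrices, and such that
$\E e^{c|\uT|^2}<\infty$ for all $c<1/2$. If $\uY$ is uniform on $V_{n,d}$ and
independent of $\uT$, then
\begin{equation}
\label{eq:contour}
\E\Big[\etr\big(\uK'\uY\uT-\tfrac12\uY'\uA\uY\big)L(\uY)\Big]
=\mathcal I_d[\mathcal R],
\end{equation}
where
\begin{equation}
\label{eq:R}
\mathcal R=\E\Big[\exp\Big(\frac12\sum_{j=1}^d\ut_j'\uK'\uG_j\uK\ut_j\Big)
L(\uxi_1,\dots,\uxi_d)\Big],\qquad \uxi_j=\uG_j\uK\ut_j+\uG_j^{1/2}\ueps_j,
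\end{equation}
and the $\ueps_j\in\R^n$ are standard Gaussian vectors, independent of each
other and of $\uT$. The integral converges absolutely.
\end{proposition}

\begin{proof}
For any $\uY\in\R^{n\times d}$, let $\Phi(\uY)$ be the expectation over $\uT$
alone of the bracket in \eqref{eq:contour}. Choose $x$ with
$\|\uK\|^2/2<x<z_0$. The inequality
\[
|\tr\uK'\uY\uT|\le x|\uY|^2+\|\uK\|^2|\uT|^2/(4x)
\]
shows that $\Phi$ is continuous and $|\Phi(\uY)|\le C|L(\uY)|e^{x|\uY|^2}$.
Also, $\Phi(\uY\uH)=\Phi(\uY)$ for orthogonal $\uH$.

For $\uZ=z_0\uI+\ii\uV$ with $\uV$ real symmetric, polar coordinates
\cite[Theorems~2.1.14 and~2.1.15]{muirhead} give
\begin{align*}
\widehat\Phi(\uZ)&:=\pi^{-nd/2}\int_{\R^{n\times d}}\Phi(\uY)
\etr(-\uZ\uY'\uY)\dd\uY\\
&=\frac1{\Gamma_d(n/2)}\int_{\uR\succ0}\etr(-\uZ\uR)\det(\uR)^{(n-d-1)/2}\,
\E\Phi(\uY\uR^{1/2})\dd\uR,
\end{align*}
where the expectation is over the uniform frame. By the invariance of $\Phi$,
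this function depends only on the eigenvalues $\tau_j$ of $\uV$. For diagonal
$\uV$, Fubini's theorem and completion of the square in each column yield
\[
\etr(\uZ)\,\widehat\Phi(\uZ)=\mathcal R(z_1,\dots,z_d)\prod_j\psi(z_j).
\]

We have $\|\uG_j\|\le1/(2|z_j|)$. Hence the exponent in \eqref{eq:R} has
modulus at most $\|\uK\|^2|\uT|^2/(4z_0)$, and
$|\uxi_j|\le C|z_j|^{-1/2}(|\ut_j|+|\ueps_j|)$. By \eqref{eq:cov}, $L$ is
homogeneous of degree $2m$ in each column, so
$|\widehat\Phi(\uZ)|\le C\prod_j|z_j|^{-n/2-m}$. Integrating out the
eigenvectors of $\uV$, as in \cite[Theorem~3.2.17]{muirhead}, replaces
$\mathrm d\uV$ by
\[
\frac{\pi^{d^2/2}}{d!\,\Gamma_d(d/2)}\prod_{j<l}|\tau_j-\tau_l|
\prod_j\mathrm d\tau_j .
\]
The product of differences is at most $C\prod_j|z_j|^{d-1}$. Since $n/2+m>d$,
the function $\widehat\Phi$ is integrable in $\uV$. Fourier inversion at the
continuity point $\uR=\uI$ now gives
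\[
\E\Phi(\uY)=\Gamma_d(n/2)\,\frac{2^{d(d-1)/2}}{(2\pi)^{d(d+1)/2}}
\int\etr(\uZ)\,\widehat\Phi(\uZ)\dd\uV=\mathcal I_d[\mathcal R].\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:wick}
The expectation over the $\ueps_j$ in \eqref{eq:R} requires no integration. It
is a Gaussian moment of a polynomial of degree $2md$, hence a polynomial in the
entries of the $\uG_j$ and $\uK\ut_j$. For fixed $m$ and $d$, its number of
terms is polynomial in $n$.
\end{remark}

\subsection{General characterization of the joint distribution}

\begin{proposition}
\label{prop:joint}
For $n\ge p$ and any $\uM$, the joint p.d.f.\ of $(\uB,\uS)$ is
\[
f(\uB,\uS)=f_0(\uB)\,w_\nu(\uS)\,e^{-\eta_\uB/2}\,\mathcal I_r[\mathcal R].
\]
Here $\uA=\uA_\uB$, $z_0>\|\uM_1\|^2/2$, and $\mathcal R$ is given by
\eqref{eq:R} with $d=r$, $L=L_r(\cdot\,;\uA_\uB)$, $\uK=\uM_1$, and
$\uT=\uH\uS^{1/2}$, where $\uH$ is a uniform $r\times r$ orthogonal matrix.
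This is an integral of elementary functions in $r(r+1)/2$ variables.
\end{proposition}

\begin{proof}
Replace $\uY$ by $\uY\uH$ in \eqref{eq:jointframe} and apply
Proposition~\ref{prop:contour} with $m=d=r$. By Remark~\ref{rem:wick}, only the
$r$ variables $\tau_j$ and the $r(r-1)/2$ coordinates of $\uH$ remain.
\end{proof}

\section{Distribution of the regression coefficients with $r=1$ and $\uOmega$
of any rank}
\label{sec:scalar}

For $r=1$ we write $\ub$, $\rho$, and $\um_1$ for $\uB$, $\uS$, and $\uM_1$,
and we put $\lambda=|\um_1|^2$. Then
\[
f_0(\ub)=\frac{\Gamma((n+1)/2)}{\pi^{q/2}\,\Gamma((\nu+1)/2)}
(1+|\ub|^2)^{-(n+1)/2},
\]
and, since $(1,-\ub')'$ spans the orthogonal complement of the columns of
$\uU$,
\[
\uA_\ub=\uM\uM'-\frac{(\um_1-\uM_2\ub)(\um_1-\uM_2\ub)'}{1+|\ub|^2},\qquad
\eta_\ub=\frac{|\um_1-\uM_2\ub|^2}{1+|\ub|^2}.
\]
Let $a_1,\dots,a_n$ be the eigenvalues of $\uA_\ub$, and let
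$\mu_1,\dots,\mu_n$ be the coordinates of $\um_1$ in a corresponding
orthonormal eigenbasis. Put
\[
c_i=\sum_{j=0}^{n-1}\frac{(n-1-j)!}{(n-1)!}\,e_j(a_l:l\ne i),\qquad
h(z)=\sum_{i=1}^n\frac{\mu_i^2}{2z+a_i}.
\]

\subsection{Case with $n>q$: a single integral}

\begin{proposition}
\label{prop:single}
Let $r=1$ and $n>q$. The joint p.d.f.\ of $(\ub,\rho)$ is
\begin{equation}
\label{eq:mixture}
f(\ub,w)=\sum_{k=0}^\infty\beta_k(\ub)\,g_{\nu+2k}(w),\qquad\beta_k(\ub)\ge0 .
\end{equation}
For $|s|\le1$ and $z_0>\lambda/2$,
\begin{multline}
\label{eq:single}
\sum_{k=0}^\infty s^k\beta_k(\ub)=f_0(\ub)\,e^{-\eta_\ub/2}\,
\frac{\Gamma(n/2)}{2\pi\ii}\int_{z_0-\ii\infty}^{z_0+\ii\infty}
\frac{e^z\,(1-sh(z))^{-\nu/2}}{\prod_{i}(z+a_i/2)^{1/2}}\\
\times\sum_{i=1}^n\frac{c_i}{2z+a_i}
\left[1+\frac{\nu s\mu_i^2}{(2z+a_i)(1-sh(z))}\right]\mathrm dz .
\end{multline}
At $s=1$, the right side is the p.d.f.\ $f(\ub)$ of $\ub$. Divided by $f(\ub)$,
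it is the p.g.f.\ of the weights of the $\chi^2$ mixture for $\rho$ given
$\ub$.
\end{proposition}

\begin{proof}
By \eqref{eq:c}, $L_1(\uy)=\uy'\uC\uy$ with $\uC=\diag(c_1,\dots,c_n)$. Expand
$\exp(\sqrt w\,\um_1'\uy)$ in \eqref{eq:jointframe}. The odd powers vanish by
the symmetry $\uy\mapsto-\uy$, and $w^kg_\nu(w)=2^k(\nu/2)_k\,g_{\nu+2k}(w)$.
This gives \eqref{eq:mixture} with
\begin{equation}
\label{eq:betasphere}
\beta_k(\ub)=f_0(\ub)\,e^{-\eta_\ub/2}\,\frac{2^k(\nu/2)_k}{(2k)!}\,
\E\big[(\um_1'\uy)^{2k}e^{-\uy'\uA_\ub\uy/2}\,\uy'\uC\uy\big]\ge0 .
\end{equation}
In Proposition~\ref{prop:joint} we have $\uT=\pm\sqrt w$, so that, with
$\uG=\uG(z)$,
\[
\mathcal R(z)=e^{wh(z)/2}\big[\tr(\uC\uG)+w\,\um_1'\uG\uC\uG\um_1\big].
\]
Comparing coefficients of $w^k$ yields
\[
\beta_k(\ub)=f_0(\ub)\,e^{-\eta_\ub/2}\,\frac{(\nu/2)_k}{k!}\,
\mathcal I_1\big[h^k\tr(\uC\uG)+2kh^{k-1}\um_1'\uG\uC\uG\um_1\big].
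\]
On the contour, $|h|\le\lambda/(2z_0)<1$ and $|\psi(z)|\,\|\uG\|$ is
integrable. We may therefore multiply by $s^k$ and sum under the integral. The
two binomial series equal $(1-sh)^{-\nu/2}$ and $\nu s(1-sh)^{-\nu/2-1}$, which
proves \eqref{eq:single}. Integrating \eqref{eq:mixture} over $w$ gives
$f(\ub)=\sum_k\beta_k(\ub)$.
\end{proof}

\begin{remark}
If $\uM$ has rank 1, we may take $\uA_\ub=\diag(a,0,\dots,0)$ and
$\mu_1^2=\lambda$. Then $\uy'\uC\uy=1+a(1-y_1^2)/(n-1)$, and
\eqref{eq:betasphere} is a beta integral equal to
\[
f_0(\ub)\,\etr(-\uOmega/2)\,\frac{(\lambda/2)^k}{k!}\frac{(\nu/2)_k}{(n/2)_k}\,
\hF\Big(\frac{n+1}2;\frac n2+k;\frac a2\Big).
\]
For $q=1$, the sum over $k$ is the classical 2SLS density \cite{richardson},
\cite{sawa}, \cite{phillips83}. The weights of \cite{skrt} are the integrals of
the $\beta_k(\ub)$ over $\ub$.
\end{remark}

\subsection{Case with $n>q$: a series of nonnegative terms}

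A shift of the contour, in the manner of Ruben's expansion for quadratic forms
\cite{ruben}, removes all cancellation from \eqref{eq:single}. Let
$a_*=\max_ia_i$ and $\delta_i=(a_*-a_i)/2$. Put
$\tilde h(x)=\frac x2\sum_i\mu_i^2/(1-\delta_ix)$, and define $\phi_j$ by
\begin{equation}
\label{eq:phi}
\sum_{j=0}^\infty\phi_jx^j
=\frac{(1-\tilde h(x))^{-\nu/2}}{n\prod_i(1-\delta_ix)^{1/2}}
\sum_{i=1}^n\frac{c_i}{1-\delta_ix}
\left[1+\frac{\nu\mu_i^2x}{2(1-\delta_ix)(1-\tilde h(x))}\right].
\end{equation}

\begin{proposition}
\label{prop:series}
Let $r=1$ and $n>q$, and let $\omega$ be the largest eigenvalue of $\uOmega$.
Then every $\phi_j\ge0$, and
\begin{equation}
\label{eq:series}
f(\ub)=f_0(\ub)\,e^{-(\eta_\ub+a_*)/2}\sum_{j=0}^\infty\frac{\phi_j}{(n/2+1)_j}.
\end{equation}
If $j_0\ge\max\{2e\omega,\log_2(n/\varepsilon)\}$, the sum over $j\le j_0$ has
relative error at most $\varepsilon$ for every $\ub$. Given the $a_i$,
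$\delta_i$, and $\mu_i^2$, this sum can be computed with $O(nq^2+nj_0+j_0^2)$
additions, multiplications, and divisions of nonnegative numbers.
\end{proposition}

\begin{proof}
Every factor in \eqref{eq:phi} has nonnegative Taylor coefficients. In
\eqref{eq:single} set $s=1$, replace $z$ by $z-a_*/2$, and put $x=1/z$. The
integrand becomes $\frac n2e^{z-a_*/2}\sum_j\phi_jz^{-n/2-1-j}$. For large
$z_0$ we may integrate term by term using
\begin{equation}
\label{eq:hankel}
\frac1{2\pi\ii}\int_{z_0-\ii\infty}^{z_0+\ii\infty}e^zz^{-\alpha}\dd z
=\frac1{\Gamma(\alpha)},\qquad\alpha>1,
\end{equation}
and \eqref{eq:series} follows.

To bound the terms, multiply all $\delta_i$ and $\mu_i^2$ by $t\in[0,1]$, and
keep $a_*$ and $\uC$ fixed. This multiplies $\phi_j$ by $t^j$.
Proposition~\ref{prop:contour} holds for any quadratic form $L$, so the
calculation leading from \eqref{eq:betasphere} to \eqref{eq:series} gives
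\[
\sum_j\frac{\phi_jt^j}{(n/2+1)_j}
=\sum_k\frac{(2t)^k(\nu/2)_k}{(2k)!}\,
\E\big[(\um_1'\uy)^{2k}e^{t\sum_i\delta_iy_i^2}\,\uy'\uC\uy\big].
\]
Let $c_*=\max_ic_i$. We have $\uy'\uC\uy\le c_*$,
$\sum_i\delta_iy_i^2\le a_*/2$, and
$\E(\um_1'\uy)^{2k}=\lambda^k(1/2)_k/(n/2)_k$. Since $\nu\le n$ and
$\lambda,a_*\le\omega$, the coefficient of $t^j$ is at most
\[
c_*\sum_{k+l=j}\frac{(\lambda/2)^k}{k!}\frac{(a_*/2)^l}{l!}
\le c_*\frac{\omega^j}{j!}.
\]
This is at most $c_*2^{-j}$ for $j\ge2e\omega$. The whole sum is at least
$\phi_0\ge c_*/n$, so the relative error is at most $n2^{-j_0}$.

Finally, at most $q$ of the $a_i$ are nonzero, so the $c_i$ cost $O(nq^2)$
operations. The coefficients of $\tilde h$, of
$v(x)=-\frac12\sum_i\log(1-\delta_ix)$, and of the two sums over $i$ in
\eqref{eq:phi} are weighted power sums of the $\delta_i$ and cost $O(nj_0)$.
The coefficients of $u=e^{v}$ and of $u=(1-\tilde h)^{-\alpha}$ satisfy,
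respectively,
\[
ju_j=\sum_{l=1}^jl\,v_lu_{j-l},\qquad
ju_j=\sum_{l=1}^j(j-l+\alpha l)\,\tilde h_lu_{j-l}.
\]
These recursions and the remaining products of series cost $O(j_0^2)$.
\end{proof}

\subsection{Case with $n=q$}

Here there is no residual, but $\ub=\uX_2^{-1}\uX_1$ is still defined.

\begin{proposition}
\label{prop:exact}
For $r=1$, $n=q$, and $z_0>0$, the p.d.f.\ of $\ub$ is
\[
f_0(\ub)\,e^{-\eta_\ub/2}\,\frac{\Gamma(n/2)}{2\pi\ii}
\int_{z_0-\ii\infty}^{z_0+\ii\infty}\psi(z)
\left[\sum_{i=1}^n\frac{c_i}{2z+a_i}+\frac{a_1\cdots a_n}{2z\,(n-1)!}\right]
\mathrm dz .
\]
\end{proposition}

\begin{proof}
Repeat the proof of Proposition~\ref{prop:frame}(b) without the frame. Under
$\uM=\mb0$ and given $\ub$, we have $\uX=\uXi\uU'$, where the $q\times q$
matrix $\uXi$ has law $\gamma_{1/2}$. By \eqref{eq:tilt} and \eqref{eq:ell},
\begin{equation}
\label{eq:sargan}
f(\ub)=f_0(\ub)\,e^{-\eta_\ub/2}\,
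\hF\big(-\tfrac12;\tfrac q2;-\tfrac12\uA_\ub\big).
\end{equation}
A matrix-argument formula of this kind is in \cite{sargan}; it remains to
evaluate the $\hF$.

For the moment let $n>q$ and $\um_1=\mb0$, and let $\uM_2'\uM_2$ have
eigenvalues $a_1,\dots,a_q$. The continuous p.d.f.\ of $\ub$ takes the value
$(2\pi)^{-q/2}\E\det(\uW_{22})^{1/2}$ at $\ub=\mb0$. Comparing this value with
\eqref{eq:single}, which is also continuous in $\ub$, gives
\begin{multline*}
\hF\big(-\tfrac12;\tfrac n2;-\tfrac12\diag(a_1,\dots,a_q)\big)\\
=\frac{\Gamma(n/2)}{2\pi\ii}\int\frac{e^zz^{-n/2}}
{\prod_{i\le q}(1+a_i/(2z))^{1/2}}
\left[\sum_{i\le q}\frac{c_i}{2z+a_i}+\frac{(n-q)c_n}{2z}\right]\mathrm dz .
\end{multline*}
Both sides are entire in $a_1,\dots,a_q$, as one sees on the right by taking
$z_0$ large. By the zonal series on the left and \eqref{eq:hankel} on the
right, their Taylor coefficients are rational functions of $n$. These functions
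agree at all integers $n>q$, hence identically. At $n=q$ the coefficients on
the left and the $c_i$ with $i\le q$ have no pole, while
\[
(n-q)c_n=(n-q)\sum_{j=0}^q\frac{e_j(a_1,\dots,a_q)}{(n-1)\cdots(n-j)}
\]
takes the value $a_1\cdots a_q/(q-1)!$. Setting $n=q$ and substituting into
\eqref{eq:sargan} completes the proof.
\end{proof}

\section{Distribution of the matrix Schur complement with $\uOmega$ of any rank}
\label{sec:matrix}

\subsection{Real case with arbitrary $r$}

Let $\uTheta$ be a complex symmetric $r\times r$ matrix with
$\uI-2\operatorname{Re}\uTheta\succ0$, and write
$M_\uS(\uTheta)=\E\etr(\uTheta\uS)$. Let $d$ be the even member of $\{r,r+1\}$.
Every complex symmetric matrix has a factorization $\uF\uF'$, so we can choose
$\uF\in\mathbb C^{r\times d}$ with
\[
\uF\uF'=(\uI-2\uTheta)^{-1}-\uI .
\]
In this subsection and the next, $\uK=\uM_1\uF$ and $\uA=\uM_2\uM_2'$.

\begin{proposition}
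\label{prop:mgf}
If $\nu\ge d$ and $z_0>\|\uK\|^2/2$, then
\[
M_\uS(\uTheta)=\det(\uI-2\uTheta)^{-\nu/2}\,\mathcal I_d[\mathcal R],
\]
with the power continued from $\uTheta=\mb0$. Here $\mathcal R$ is given by
\eqref{eq:R} with $L=L_{d/2}(\cdot\,;\uA)$, and $\uT$ has density proportional
to $|\det\uT|^{\nu-d}e^{-|\uT|^2/2}$. If $\nu$ is even, $\mathcal R$ is
$\prod_j\det(\uI-\uK'\uG_j\uK)^{-1/2}$ times a rational function of
$z_1,\dots,z_d$.
\end{proposition}

\begin{proof}
Given $\uX_2$, the matrix $\uS$ is Wishart with $\nu$ degrees of freedom and
noncentrality $\uM_1'\uQ_2\uM_1$. As in \cite{skrt} and \cite{stkrs}, it
follows that
\[
M_\uS(\uTheta)=\det(\uI-2\uTheta)^{-\nu/2}\,
\E\etr\big(\tfrac12\uK'\uQ_2\uK\big).
\]
The last expectation equals $\E\etr(\uK'\uQ_2\uZ)$, where $\uZ$ is an
independent standard Gaussian $n\times d$ matrix. Given $\uX_2$, the matrix
$\uQ_2\uZ$ is distributed as $\uY\uT$ with $\uT=\uH\uR^{1/2}$. Here $\uY$ is a
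uniform $d$-frame in the range of $\uQ_2$, $\uH$ is a uniform orthogonal
matrix, $\uR\sim\mathcal W_d(\nu,\uI)$, and the three are independent. This
$\uT$ has the stated density, and $\uY$ has the unconditional density
\eqref{eq:framedensity}. Proposition~\ref{prop:contour} applies with $m=d/2$,
because $n>d$.

If $\nu$ is even, then $|\det\uT|^{\nu-d}$ is a polynomial. So \eqref{eq:R} is
the integral of a polynomial against Gaussian kernels with matrices
$\uI-\uK'\uG_j\uK$, which gives the last assertion.
\end{proof}

\subsection{Real case with $r=2$, and a single 2SLS coefficient}

For $d=2$ the integrand has a closed form for every $\nu\ge2$. Use coordinates
in which $\uA$ is diagonal, and let $c_{il}=c_{\{i,l\}}$ be given by
\eqref{eq:c}. For symmetric $2\times2$ matrices $\uP_1,\uP_2$ near $\uI$, with
determinants $D_1,D_2$, put
\[
J(\uP_1,\uP_2)=(D_1D_2)^{-\nu/4}\,\mathsf P_{\nu/2-1}
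\left(\frac{\tr\uP_1\tr\uP_2-\tr(\uP_1\uP_2)}{2\sqrt{D_1D_2}}\right).
\]
Let $\partial_j$ be the symmetric gradient in $\uP_j$, defined by
$\mathrm dJ=\sum_j\tr(\partial_jJ\dd\uP_j)$. Define the $n\times n$ matrices of
differential operators
\[
\mathcal D^{(j)}=\uG_j-2\,\uG_j\uK\,\partial_j\,\uK'\uG_j,\qquad j=1,2,
\]
in which $\uG_j$ and $\uK$ are treated as constants.

\begin{proposition}
\label{prop:two}
If $r=2$, $\nu\ge2$, and $z_0>5\|\uK\|^2$, then
\begin{multline}
\label{eq:two}
M_\uS(\uTheta)=\det(\uI-2\uTheta)^{-\nu/2}\,\frac{(n-2)!}{2^{n+1}\pi}
\iint_{\R^2}|\tau_1-\tau_2|\,\psi(z_1)\psi(z_2)\\
\times\sum_{i\ne l}c_{il}\big(\mathcal D^{(1)}_{ii}\mathcal D^{(2)}_{ll}
-\mathcal D^{(1)}_{il}\mathcal D^{(2)}_{il}\big)J\dd\tau_1\dd\tau_2,
\end{multline}
where $J$ and its derivatives are evaluated at $\uP_j=\uI-\uK'\uG_j\uK$.
\end{proposition}

\begin{proof}
First we show that, for $\uT$ as in Proposition~\ref{prop:mgf},
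\begin{equation}
\label{eq:J}
\E\exp\Big(\frac12\sum_{j=1}^2\ut_j'(\uI-\uP_j)\ut_j\Big)=J(\uP_1,\uP_2).
\end{equation}
For real $\uP_j\succ0$, let $\uu_j\sim\mathcal N(\mb0,\uP_j^{-1})$ be
independent. The left side is $(D_1D_2)^{-1/2}$ times the ratio of
$\E|\det(\uu_1,\uu_2)|^{\nu-2}$ to its value at $\uP_1=\uP_2=\uI$. Given
$\uu_2$, the determinant is a centered Gaussian variable with variance
$\uu_2'\uP_1\uu_2/D_1$. If $\alpha_1,\alpha_2$ are the eigenvalues of
$\uP_2^{-1}\uP_1$, the ratio is therefore $D_1^{1-\nu/2}$ times
\[
\frac1\pi\int_0^\pi(\alpha_1\cos^2\theta+\alpha_2\sin^2\theta)^{\nu/2-1}
\dd\theta=(\alpha_1\alpha_2)^{\nu/4-1/2}\,
\mathsf P_{\nu/2-1}\Big(\frac{\alpha_1+\alpha_2}{2\sqrt{\alpha_1\alpha_2}}\Big),
\]
by Laplace's integral for the Legendre function. Substituting
$\alpha_1\alpha_2=D_1/D_2$ and
$\alpha_1+\alpha_2=(\tr\uP_1\tr\uP_2-\tr(\uP_1\uP_2))/D_2$ gives \eqref{eq:J}.
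Both sides are holomorphic for $\|\uI-\uP_j\|<1/10$, so \eqref{eq:J} holds on
that domain. It contains our evaluation points because $z_0>5\|\uK\|^2$.

Second, \eqref{eq:c} gives
\[
L_1(\uxi_1,\uxi_2)=\sum_{i\ne l}c_{il}
\big(\xi_{1i}^2\xi_{2l}^2-\xi_{1i}\xi_{1l}\xi_{2i}\xi_{2l}\big).
\]
Given $\uT$, the $\uxi_j$ are independent, and
$\E[\uxi_j\uxi_j'\mid\uT]=\uG_j+\uG_j\uK\ut_j\ut_j'\uK'\uG_j$. Inserting the
factor $\ut_j\ut_j'$ in \eqref{eq:J} amounts to applying $-2\partial_j$. Thus
$\mathcal R$ is the sum in \eqref{eq:two}, and Proposition~\ref{prop:mgf}
completes the proof.
\end{proof}

Now consider the 2SLS estimator of Remark~\ref{rem:iv} with $p-1\ge2$
endogenous regressors and $n\ge p$ instruments. A linear change of the
regressors turns any nonzero linear combination of the estimated coefficients
into the first one, $b_1$. Partialling out the other $p-2$ regressors shows
that $b_1=s_{12}/s_{22}$, where $(s_{ij})$ is the $2\times2$ Schur complement
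for the outcome and the first regressor, before standardization. By
\eqref{eq:standard}, $b_1\le x$ exactly when $\tr(\uTheta_x\uS)\le0$, where
\[
\uTheta_x=\uSigma_{11\cdot2}^{1/2}
\begin{pmatrix}0&1/2\\1/2&-x\end{pmatrix}\uSigma_{11\cdot2}^{1/2}.
\]
The inversion formula of Gil-Pelaez \cite{gil} then gives
\begin{equation}
\label{eq:cdf}
\Pr(b_1\le x)=\frac12-\frac1\pi\int_0^\infty
\operatorname{Im}M_\uS(\ii u\uTheta_x)\,\frac{\mathrm du}u .
\end{equation}
The integrand is bounded near $0$ and is $O(u^{-3})$ at infinity. With
\eqref{eq:two}, formula \eqref{eq:cdf} is an iterated triple integral, whatever
the numbers of regressors and instruments. With one regressor there is nothing
to partial out, and \eqref{eq:cdf} holds with the elementary m.g.f.\ of $\uW$.

\subsection{Complex case with arbitrary $r$}

Let $\uX-\uM$ now have independent circular complex Gaussian entries of
variance~1, and let $\uW=\uX^*\uX$. A general row covariance is removed as in
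Section~\ref{sec:setup}; this covers the Rician MIMO model of \cite{stkrs}. Put
$\uA=\uM_2\uM_2^*$. Define $L_r(\uY;\uA)$ as before with $d=r$, using complex
Gaussian matrices and conjugate transposes in the ratio in \eqref{eq:ell}, and
$|\det\uY_I|^2$ in $E_j$.

For Hermitian $\uTheta$ with $0\preceq\uTheta\prec\uI$, let
$\uF=((\uI-\uTheta)^{-1}-\uI)^{1/2}$ and $\uK=\uM_1\uF$. For large real
$z_1,\dots,z_r$, let $(\uxi_j,\ut_j)\in\mathbb C^{n+r}$ be independent centered
circular Gaussian vectors with covariance matrices
\begin{equation}
\label{eq:block}
\begin{pmatrix}z_j\uI+\uA&-\uK\\-\uK^*&\uI\end{pmatrix}^{-1},
\end{equation}
and put
\[
\mathcal R_c(z_1,\dots,z_r)
=\E\big[L_r(\uxi_1,\dots,\uxi_r;\uA)\,|\det(\ut_1,\dots,\ut_r)|^{2(\nu-r)}\big].
\]
This Gaussian moment is a polynomial in the entries of \eqref{eq:block}. It is
thus a rational function whose denominator is a product of powers of the
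polynomials $\det(z_j\uI+\uA-\uK\uK^*)$.

\begin{proposition}
\label{prop:complex}
In the complex case, for $n\ge p$, any $\uM$, and $0\preceq\uTheta\prec\uI$,
\begin{multline*}
\E\etr(\uTheta\uS)=\frac{\det(\uI-\uTheta)^{-\nu}}{r!}
\prod_{j=1}^r\frac{(n-j)!}{(\nu-j)!}\\
\times\sum\Res\Bigg[\mathcal R_c(z_1,\dots,z_r)\prod_{j\ne l}(z_j-z_l)
\prod_{j=1}^r\frac{e^{z_j}}{\det(z_j\uI+\uA-\uK\uK^*)}\Bigg],
\end{multline*}
where the sum is over the iterated residues at which each $z_j$ is an
eigenvalue of $\uK\uK^*-\uA$.
\end{proposition}

\begin{proof}
The ratio of the complex Wishart densities with $n$ and $n-r$ degrees of
freedom is proportional to $\det(\uW_{22})^r$, an integer power for every $r$.
The proof of Proposition~\ref{prop:frame}(a) therefore shows that a uniform
$r$-frame in the range of $\uQ_2$ has density $\etr(-\uY^*\uA\uY)L_r(\uY;\uA)$.
As in Proposition~\ref{prop:mgf},
\[
\det(\uI-\uTheta)^\nu\,\E\etr(\uTheta\uS)=\E\etr(\uK^*\uQ_2\uK)=\E\Phi(\uY),
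\]
where $\uY$ is a uniform complex frame,
\[
\Phi(\uY)=\E_\uT\big[e^{2\operatorname{Re}\tr\uK^*\uY\uT}\big]
\etr(-\uY^*\uA\uY)\,L_r(\uY;\uA),
\]
and $\uT$ is a standard complex Gaussian $r\times r$ matrix reweighted by
$|\det\uT|^{2(\nu-r)}$. The normalizing constant of this reweighting is
$C_\nu=\prod_{j=1}^r(\nu-j)!/(r-j)!$.

Let $\uy_j$ be the columns of $\uY$ and $\ut_j^*$ the rows of $\uT$. For
$\operatorname{Re}z_j>\|\uK\|^2$, Gaussian integration over the pairs
$(\uy_j,\ut_j)$ gives
\[
\widehat\Phi:=\pi^{-nr}\int_{\mathbb C^{n\times r}}\Phi(\uY)
e^{-\sum_jz_j|\uy_j|^2}\dd\uY
=\frac{\mathcal R_c(z_1,\dots,z_r)}{C_\nu\prod_j\det(z_j\uI+\uA-\uK\uK^*)}.
\]
The estimate in Proposition~\ref{prop:contour} now gives
$\widehat\Phi=O(\prod_j|z_j|^{-n-r})$ on the lines $z_j=z_0+\ii\tau_j$. Hence
$\widehat\Phi\prod_{j\ne l}(z_j-z_l)=O(\prod_j|z_j|^{-2})$, and Fourier
inversion on Hermitian matrices is justified. The constants of the polar
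decomposition, of the inversion, and of the eigenvalue Jacobian
$\prod_{j<l}(\tau_j-\tau_l)^2=\prod_{j\ne l}(z_j-z_l)$ are, respectively,
\[
\pi^{r(r-1)/2}\prod_{j=1}^r(n-j)!,\qquad
\frac{2^{r(r-1)}}{(2\pi)^{r^2}},\qquad
\frac{\pi^{r(r-1)/2}}{\prod_{j=1}^rj!}.
\]
Multiplying them, we obtain
\[
\E\Phi(\uY)=\prod_{j=1}^r\frac{(n-j)!}{j!}\int\widehat\Phi
\prod_{j\ne l}(z_j-z_l)\prod_{j=1}^r\frac{e^{z_j}\dd z_j}{2\pi\ii}.
\]
In each variable the integrand is $e^{z_j}$ times a rational function that is
$O(|z_j|^{-2})$, and all its poles lie to the left of the contour. Closing the
contours to the left proves the formula.
\end{proof}

\begin{remark}
Write the residues as integrals over large circles, and replace $\uK^*$ by
$\uF\uM_1^*$. The resulting expression and $\E\etr(\uF^2\uM_1^*\uQ_2\uM_1)$ are
both entire in $\uF$. The formula thus extends to every Hermitian
$\uTheta\prec\uI$, with $\uF$ any square root of $(\uI-\uTheta)^{-1}-\uI$. This
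includes the negative arguments needed for error probabilities. For $r=1$,
$\uTheta=\theta$, and $\uM_2=\mb0$, one integration by parts reduces it to
$(1-\theta)^{-\nu}\hF(\nu;n;|\uM_1|^2\theta/(1-\theta))$, in agreement with
\cite{stkrs}.
\end{remark}

\end{document}
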